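\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newenvironment{algorithm}{\begin{alg}\mbox{}\begin{tabbing}
1234\=5678\=9012\=\kill}{\end{tabbing}\end{alg}}
\def\R{\mathbb R}
\def\tr{\textup{tr}}

\title[Entropy Scaling and the Number of Newton Solves]{Primal-Dual Entropy Scaling and an Instance-Dependent Bound on the Number of Newton Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the number of linear systems needed to reach a point of the central path in terms of how much the variables change on the way from the first point to the last, regardless of the curve in between. For a strictly feasible primal-dual pair of linear programs with $n$ variables, a deterministic algorithm halves the path parameter from a nearly central point with $O(g\ln(2+n/g^2))$ solves, $O(\ln^2 n)$ factorizations, and $O(n)$ other operations per solve, in exact arithmetic. The index $g$ depends only on the two end points. It is at most the largest factor by which some $\sqrt{x_j/s_j}$ differs between them, and it is always $O(\sqrt n)$. The scaling behind this bound is a Hessian of the primal-dual entropy, evaluated across two different estimates of the target. For $n$ large enough in terms of $g$, deterministic methods that access the constraints only through solves need $\Omega(g)$ of them in the worst case. If a polygonal path with $T$ segments stays within a known constant factor of the central path during $L$ halvings, a variant uses $O((L+T\ln n)\ln n)$ solves. The bound in terms of the largest factor extends to semidefinite optimization.
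\end{abstract}

\maketitle

\section{Introduction}

The standard theory of interior-point methods charges about $\sqrt n$ linear systems for each halving of the duality gap of a linear programming (LP) problem with $n$ variables. Computation suggests that $n$ is often the wrong parameter. For example, Karimi, Luo and Tun\c{c}el \cite{KLT} combine an entropy based direction with an exact plane search. On the NETLIB problems \emph{scsd1}, \emph{scsd6} and \emph{scsd8}, which have 760, 1350 and 2750 columns, they report 18, 22 and 19 iterations. Like Ai and Zhang \cite{AZ}, they use one factorization for more than one right-hand side, and they ask how much further such decompositions can be taken. We keep two of their ingredients, primal-dual entropy and several right-hand sides per factorization, and obtain a bound in which $n$ appears explicitly only under a logarithm.

We work with the pair
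\[
\text{(P)}\quad \min\{c^\top x: Ax=b,\ x\ge0\},\qquad
\text{(D)}\quad \max\{b^\top y: A^\top y+s=c,\ s\ge0\}.
\]
Throughout, $A\in\R^{m\times n}$ has full row rank, $n\ge2$, and the set $\mathcal F_+$ of feasible pairs with $x,s>0$ is nonempty. Products, quotients and square roots of vectors are taken entrywise, and $e$ is the vector of ones. Arithmetic is exact and includes square roots. The central point $(x(\mu),s(\mu))$ is the pair in $\mathcal F_+$ with $xs=\mu e$. One positive vector describes it:
\[
x(\mu)=\sqrt\mu\,d(\mu),\qquad s(\mu)=\sqrt\mu/d(\mu).
\]
For a scaling $w>0$, $W:=\textup{Diag}(w)$, and $r\in\R^n$, the Newton system is
\begin{equation}\label{sys}
Ax=b,\qquad A^\top y+s=c,\qquad W^{-1}x+Ws=\sqrt\mu\,r.
\end{equation}
Each new $w$ costs one \emph{factorization} of $AW^2A^\top$, and each right-hand side costs one \emph{solve}.

For positive scalars and for positive vectors, respectively, define
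\[
\gamma(\xi,\zeta):=\frac\xi\zeta+\frac\zeta\xi-2,\qquad
\Gamma(d,d'):=\sum_{j=1}^n\gamma(d_j,d'_j).
\]
With $\rho_j:=\gamma(d_j,d'_j)$, the \emph{index} $g(d,d')$ is the least positive integer $g$ such that
\begin{equation}\label{index}
\sum_{j:\ \rho_j>g}\rho_j\le g^2.
\end{equation}
Entries that change by a factor of at most $g$ do not contribute to \eqref{index}, however many there are. A few entries may change by much more.

Our main result, Theorem \ref{thm:center}, is that $d(\mu)$ can be approximated from an arbitrary guess $d^0>0$ with
\[
O\left(g\ln\left(2+\bar\Gamma/g^2\right)\right)
\]
solves, given bounds $g\ge g(d^0,d(\mu))$ and $\bar\Gamma\ge\Gamma(d^0,d(\mu))$. The guess need not come from a feasible pair. When $\mu$ is halved from a nearly central point, we may take $\bar\Gamma=n$, and $g$ need not be known. In that case $g=O(\sqrt n)$, so the classical number of solves is the worst case of the new bound.

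The closest work is that of Jiang, Kyng and Z\"ocklein \cite{JKZ}. They write a long step as a fixed-point equation for a reflection composed with a separable map. Given an explicit inverse, they solve it in $\tilde O(n^2)$ expected time, sampling large coordinates more often than small ones. We use an equation of the same kind, whose plain iteration is Peaceman--Rachford splitting \cite{LM}, and we adopt their principle of updating large coordinates more often. Their bound is in terms of $n$ and does not count solves. For matrix games, Karmarkar, O'Carroll and Sidford \cite{KOS} learn the part of a matrix that slows a first-order method down, and our stored columns play a similar role. The divergence $\Gamma$ is used by Permenter \cite{Per}. Steps of bounded relative size lead to well-conditioned subproblems, a fact used for flows by Kathuria, Liu and Sidford \cite{KLS}. What we add is the linear dependence on the size of the change, together with the treatment of an unknown set of exceptional entries. Reusing a factorization is common in practice \cite{Gon}; see \cite{GS} for a worst-case analysis of one such scheme.

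Earlier instance-dependent bounds involve the whole path, through a curvature integral \cite{SSZ} or through the number of segments needed to traverse a neighborhood. The method of \cite{ADLNV} is within a polynomial factor of the latter number for the wide neighborhood, and that of \cite{DMNV} is within a constant factor for the narrow one. The bound of Lee and Sidford \cite{LS} in terms of the rank is not comparable with ours.

Section \ref{sec:basic} introduces the scaling, and Section \ref{sec:center} proves the main result. Section \ref{sec:path} applies it to LP and compares it with polygonal paths that stay within a constant factor of the central path. There we also give problems on which one halving takes $O(\ln n)$ solves, while every such path has $\Omega(\sqrt n)$ segments. Section \ref{sec:lower} contains the lower bound for deterministic methods, Section \ref{sec:sdp} treats semidefinite optimization, and Section \ref{sec:con} concludes. Two longer proofs are in Appendix \ref{app}.

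\section{Entropy based scaling and basic properties}\label{sec:basic}

Fix $\mu$, and let $d^*:=d(\mu)$. For a scaling $w$, let $(x,y,s)$ solve \eqref{sys} and put
\[
Z(r):=(W^{-1}x-Ws)/\sqrt\mu .
\]
If $P$ is the orthogonal projection onto the null space of $AW$, then
\begin{equation}\label{iso}
Z(r)-Z(r')=R(r-r'),\qquad R:=2P-I.
\end{equation}
The matrix $R$ is symmetric and orthogonal, and a product with $R$ costs one solve. With $\xi^*:=d^*/w$, the central point corresponds to
\[
r^*:=\xi^*+1/\xi^*,\qquad z^*:=Z(r^*)=\xi^*-1/\xi^*.
\]

\begin{lemma}\label{lem:id}
The function $\gamma$ is convex in its first argument, and for $\xi,\zeta,\eta>0$,
\begin{enumerate}
\item[(a)] $(\xi+\xi^{-1}-\zeta-\zeta^{-1})^2=\gamma(\xi,\zeta)\,\gamma(\xi^{-1},\zeta)$;
\item[(b)] $(\xi-\xi^{-1}-\zeta+\zeta^{-1})^2=(\xi+\xi^{-1}-\zeta-\zeta^{-1})^2+4\gamma(\xi,\zeta)$;
\item[(c)] $\gamma(\xi,\zeta)\le2\gamma(\xi,\eta)+(2+\gamma(\xi,\eta))\gamma(\eta,\zeta)$.
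\end{enumerate}
\end{lemma}
\begin{proof}
Convexity is clear. The left-hand sides of (a) and (b) are $(\xi-\zeta)^2(1\mp1/(\xi\zeta))^2$, and $\gamma(\xi,\zeta)=(\xi-\zeta)^2/(\xi\zeta)$. This gives both identities. For (c), let $u:=\xi/\eta$ and $v:=\eta/\zeta$, and use $(u+1/u)(v+1/v)\ge uv+1/(uv)+2$.
\end{proof}

Tun\c{c}el and Todd \cite{TT} observed that the partial Hessians of the primal-dual entropy $\psi(x,s):=\sum_jx_js_j\ln(x_js_j)$ give the usual primal-dual scaling. We evaluate them across two different pairs. Let $d^0$ and $d$ be two estimates of $d^*$, with pairs $(x^0,s^0):=\sqrt\mu\,(d^0,1/d^0)$ and $(x,s):=\sqrt\mu\,(d,1/d)$. Then
\begin{equation}\label{scaling}
\nabla^2_{xx}\psi(x,s^0)=W^{-2},\qquad
\nabla^2_{ss}\psi(x^0,s)=W^{2},\qquad\text{where } w:=\sqrt{d^0d}.
\end{equation}
In this scaling the errors of the two estimates multiply, entry by entry.

\begin{lemma}\label{lem:prod}
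Let $w:=\sqrt{d^0d}$ and $r^0:=d/w+w/d$. Then, for every $j$,
\[
(r^*_j-r^0_j)^2=\gamma(d_j,d_j^*)\,\gamma(d^0_j,d_j^*).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:id}(a) with $\xi=d_j/w_j$ and $\zeta=d^*_j/w_j$, and note that $\xi^{-1}=d_j^0/w_j$.
\end{proof}

Thus the squared Euclidean distance to $r^*$ exceeds the current error $\Gamma(d,d^*)$ by only one power of the errors in $d^0$. This is the source of the linear dependence on $g$. Next we collect the properties of the index. Note that \eqref{index} stays true when $g$ is increased.

\begin{lemma}\label{lem:index}
Let $d,d',d^*>0$ and $\rho_j:=\gamma(d'_j,d_j^*)$.
\begin{enumerate}
\item[(a)] $g(d',d^*)\le1+\max_j\rho_j$, and $g(d',d^*)\le1+(\sum_j\rho_j^p)^{1/(p+1)}$ for every $p\ge1$.
\item[(b)] If $\Gamma(d,d')\le\frac12$, then $g(d,d^*)\le4g(d',d^*)$ and $\Gamma(d,d^*)\le1+\frac52\Gamma(d',d^*)$.
\item[(c)] $\Gamma(d(\mu),d(\mu'))=n\gamma(\sqrt\mu,\sqrt{\mu'})$. If $\log_2(\mu/\mu')=2^{-i}$ for an integer $i\ge0$, this is at most $4^{-i}n/8$.
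\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sum in \eqref{index} is empty if $g\ge\max_j\rho_j$, and it is always at most $g^{1-p}\sum_j\rho_j^p$.

(b) By Lemma \ref{lem:id}(c), $\gamma(d_j,d_j^*)\le2\gamma(d_j,d'_j)+\frac52\rho_j\le1+\frac52\rho_j$. Summing the first inequality bounds $\Gamma(d,d^*)$. Let $g:=g(d',d^*)$. If $\gamma(d_j,d_j^*)>4g$, then $\rho_j>g\ge1$, so $\gamma(d_j,d_j^*)\le\frac72\rho_j$. These terms add up to at most $\frac72g^2\le(4g)^2$.

(c) Differences of feasible $x$'s are orthogonal to differences of feasible $s$'s. Hence the numbers
\begin{equation}\label{cross}
x_j(\mu)s_j(\mu')+x_j(\mu')s_j(\mu)=\sqrt{\mu\mu'}\,\big(\gamma(d_j(\mu),d_j(\mu'))+2\big)
\end{equation}
add up to $n(\mu+\mu')$, which is the identity. The bound follows from $\gamma(\sqrt2,1)<\frac18$ and $\gamma(u^2,1)\ge4\gamma(u,1)$.
\end{proof}

One solve checks an estimate and turns it into a feasible pair. We say that $d$ \emph{passes the test} if, in the scaling $w=d$, the vector $\chi:=Z(2e)/2$ satisfies $\|\chi\|_2\le\frac13$.

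\begin{lemma}\label{lem:test}
If $\Gamma(d,d^*)\le\frac1{64}$, then $d$ passes the test. If $d$ passes the test, then $\Gamma(d,d^*)\le\frac12$, and the solution of \eqref{sys} with $w=d$ and $r=2e$ satisfies
\begin{equation}\label{narrow}
(x,s)\in\mathcal F_+,\qquad xs\le\mu e,\qquad \|xs/\mu-e\|_2\le\tfrac19 .
\end{equation}
\end{lemma}
\begin{proof}
We have $x=\sqrt\mu\,d(e+\chi)$ and $s=\sqrt\mu\,(e-\chi)/d$, which gives \eqref{narrow} when $\|\chi\|_2\le\frac13$. Write $\Gamma:=\Gamma(d,d^*)$. Orthogonality gives $(e+\chi-\xi^*)^\top(e-\chi-1/\xi^*)=0$, that is,
\[
\Gamma+\|\chi\|_2^2=\chi^\top(\xi^*-1/\xi^*)\le\|\chi\|_2\sqrt{\Gamma(\Gamma+4)}.
\]
Therefore $\|\chi\|_2^2\le\Gamma(\Gamma+4)$ and $\Gamma\le\|\chi\|_2^2(\Gamma+4)$. Both claims follow.
\end{proof}

\section{Complexity Analysis for the Centering Algorithm}\label{sec:center}

The algorithm works in stages. A stage uses one factorization, with the scaling \eqref{scaling}, and divides a bound on $\Gamma(d,d^*)$ by four. Its right-hand sides have the form $r^0+a$, with $r^0$ as in Lemma \ref{lem:prod}. We put $a^*:=r^*-r^0$.

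Each index $j$ has a \emph{level} $\ell_j\in\{0,1,2,\dots\}$. Let
\[
\tau_j:=16^{-\ell_j},\qquad S_\ell:=\{j:\ell_j\ge\ell\},\qquad
\nu:=\sum_{\ell\ge1}4^{\ell-1}|S_\ell|.
\]
The basic operation, a \emph{sweep} from $a\in\R^n$, builds a step function $a(t)$ on $[0,1)$. For each $j$, divide $[0,1)$ into cells of length $\tau_j$. On the first cell, $a_j(t)=a_j$. At the end of a cell $J$, define $\xi_{jJ}>0$ by
\begin{equation}\label{cell}
\xi_{jJ}-\frac1{\xi_{jJ}}=\frac1{\tau_j}\int_JZ_j(r^0+a(t))\,dt,
\end{equation}
and let $\xi_{jJ}+1/\xi_{jJ}-r_j^0$ be the next value of $a_j(t)$. Each value depends only on earlier times, so this is well defined. The sweep returns the vector $a'$ of values computed at $t=1$, and the averages $p_j:=\sum_J\tau_j\xi_{jJ}$.

\begin{lemma}\label{lem:sweep}
Every sweep satisfies
\[
\sum_j\tau_j(a'_j-a_j^*)^2\le\sum_j\tau_j(a_j-a_j^*)^2-4\Gamma(p,\xi^*).
\]
If the principal submatrix of $R$ on $S_1$ is stored, the sweep takes two solves and $O(n+\nu^2)$ other operations.
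\end{lemma}
\begin{proof}
Let $z_{jJ}$ be the right-hand side of \eqref{cell}. Let $a_{jJ}$ be the value of $a_j(t)$ on $J$, and $a_{jJ}^+$ the next value. By \eqref{iso}, $\|Z(r^0+a(t))-z^*\|_2^2=\|a(t)-a^*\|_2^2$ for all $t$. Integrating, and using Jensen's inequality on each cell, we get
\[
\sum_{j,J}\tau_j(z_{jJ}-z_j^*)^2\le\sum_{j,J}\tau_j(a_{jJ}-a_j^*)^2.
\]
By Lemma \ref{lem:id}(b), $(z_{jJ}-z_j^*)^2=(a_{jJ}^+-a_j^*)^2+4\gamma(\xi_{jJ},\xi_j^*)$. For each $j$ the squares telescope, and $\sum_J\tau_j\gamma(\xi_{jJ},\xi_j^*)\ge\gamma(p_j,\xi_j^*)$ by convexity. This proves the inequality.

For the cost, let $a^{[0]}$ agree with $a$ outside $S_1$ and vanish on $S_1$. The first solve gives $Z(r^0+a^{[0]})$, the contribution of level $0$. Now consider a cell of length $16^{-\ell}$, where $\ell\ge1$ and $S_\ell\ne\emptyset$. The entries of $a(t)$ of level at most $\ell$ are constant on it. The contribution of the levels below $\ell$ to the entries of $Z$ on $S_\ell$ is inherited from the parent cell. At the start of the cell we add that of level $\ell$. At its end we add that of the averages of $a(t)$ on $S_{\ell+1}$, collected from its $16$ subcells. This gives \eqref{cell} for all $j$ of level $\ell$ in $O(|S_\ell|^2)$ operations. The total is of order $\sum_{\ell\ge1}16^\ell|S_\ell|^2\le16\nu^2$. The second solve evaluates $Z$ at $r^0+\int_0^1a(t)\,dt$, which gives \eqref{cell} for level $0$.
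\end{proof}

A stage starts with all levels equal to zero. An index is promoted when its offset $a_j$ reaches a threshold, and a ratio test keeps the offsets from overshooting.

\begin{algorithm}\label{alg:stage}
\textsc{Stage}$(d^0,d,g,h)$, where $d^0,d>0$, $g$ is a positive integer, and $h>0$.\\
$w\leftarrow\sqrt{d^0d}$,\ \ $r^0\leftarrow d/w+w/d$,\ \ $a\leftarrow0$,\ \ $\bar p\leftarrow0$,\ \ $\Lambda\leftarrow0$,\ \ $\ell_j\leftarrow0$ for all $j$.\\
while $\Lambda<7g$\+\\
 compute $(a',p)$ by a sweep from $a$;\\
 $\lambda:=\max\{\lambda\le1:\ |a_j+\lambda(a'_j-a_j)|\le8^{\ell_j}h\text{ for all }j\}$;\\
 $a\leftarrow a+\lambda(a'-a)$,\ \ $\bar p\leftarrow\bar p+\lambda p$,\ \ $\Lambda\leftarrow\Lambda+\lambda$;\\
 for every $j$ with $|a_j|=8^{\ell_j}h$, let $\ell_j\leftarrow\ell_j+1$ and $a_j\leftarrow0$;\\
 if $\nu>14g$, return $d$;\\
 compute $Re_j$ for each $j$ that has just entered $S_1$.\-\\
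end $\{$while$\}$; return $d^+:=w\bar p/\Lambda$.
\end{algorithm}

\begin{lemma}\label{lem:stage}
For every input, Algorithm \ref{alg:stage} uses one factorization, $O(g)$ solves, and $O(n+g^2)$ other operations per solve. If $g\ge g(d^0,d^*)$ and $\Gamma(d,d^*)\le h^2$, it returns a vector $d^+$ with $\Gamma(d^+,d^*)\le h^2/4$.
\end{lemma}
\begin{proof}
Each pass through the loop starts with all offsets strictly inside their thresholds, so $\lambda>0$. At most $7g$ passes have $\lambda=1$. Every other pass promotes an index and so increases $\nu$ by at least one. Hence there are at most $21g+1$ passes. At most $14g$ columns of $R$ are computed, and each sweep has $\nu\le14g$. The cost follows from Lemma \ref{lem:sweep}.

For $\ell<\ell_j$, let $a_{j\ell}=\pm8^\ell h$ be the value of $a_j$ when $j$ left level $\ell$. For $\ell=\ell_j$, let $a_{j\ell}$ be its current value. Define
\[
E:=\sum_j\sum_{\ell\le\ell_j}16^{-\ell}\big(a_{j\ell}^2-2a_{j\ell}a_j^*\big).
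\]
Initially $E=0$, and promotions do not change $E$. By Lemma \ref{lem:sweep} and the convexity of the square, a pass decreases $E$ by at least $4\lambda\Gamma(p,\xi^*)$. By the convexity of $\gamma$, after every pass we have $4\Lambda\Gamma(\bar p/\Lambda,\xi^*)\le-E$. Each promotion from level $\ell$ contributes $16^{-\ell}a_{j\ell}^2=4^\ell h^2$, so $\sum_{j,\ell}16^{-\ell}a_{j\ell}^2\ge\nu h^2$. Thus
\begin{equation}\label{energy}
4\Lambda\,\Gamma(\bar p/\Lambda,\xi^*)+\tfrac12\nu h^2\le\sum_jB_j,\qquad
B_j:=\sum_{\ell\le\ell_j}16^{-\ell}\big(2a_{j\ell}a_j^*-\tfrac12a_{j\ell}^2\big).
\end{equation}
There are two bounds on $B_j$. Maximizing over each $a_{j\ell}$ gives $B_j\le\frac{32}{15}(a_j^*)^2$. Using $|a_{j\ell}|\le8^\ell h$ gives $B_j\le4h|a_j^*|$.

Let $\gamma_j:=\gamma(d_j,d_j^*)$ and $\rho_j:=\gamma(d^0_j,d_j^*)$. By Lemma \ref{lem:prod}, $(a_j^*)^2=\gamma_j\rho_j$. Use the first bound when $\rho_j\le g$ and the second otherwise. By the Cauchy--Schwarz inequality and \eqref{index},
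\[
\sum_jB_j\le\frac{32}{15}\,g\sum_j\gamma_j+4h\Big(\sum_j\gamma_j\Big)^{1/2}\Big(\sum_{\rho_j>g}\rho_j\Big)^{1/2}\le7gh^2.
\]
So \eqref{energy} gives $\nu\le14g$ after every pass, and the early return does not occur. At the end $\Lambda\ge7g$, and \eqref{energy} gives $\Gamma(d^+,d^*)=\Gamma(\bar p/\Lambda,\xi^*)\le h^2/4$.
\end{proof}

We keep the original guess in the scaling until the current estimate is known to be at least as useful.

\begin{algorithm}\label{alg:center}
\textsc{Center}$(d^0,\mu,g,\bar\Gamma)$, where $d^0>0$, $g$ is a positive integer, and $\bar\Gamma>0$.\\
$d\leftarrow d^0$,\ \ $h\leftarrow\sqrt{\bar\Gamma}$.\\
while $h>1/8$\+\\
 if $h>g$, let $d\leftarrow\textsc{Stage}(d^0,d,g,h)$;\\
 otherwise, let $d\leftarrow\textsc{Stage}(d,d,\lceil h\rceil,h)$;\\
 $h\leftarrow h/2$.\-\\
end $\{$while$\}$; return $d$ if it passes the test, and report failure otherwise.
\end{algorithm}

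\begin{theorem}\label{thm:center}
For every input, Algorithm \ref{alg:center} uses $O(\ln(2+\bar\Gamma))$ factorizations, $O(g\ln(2+\bar\Gamma/g^2))$ solves, and $O(n+g^2)$ other operations per solve. When it succeeds, it yields a vector $d$ with $\Gamma(d,d(\mu))\le\frac12$ and a pair satisfying \eqref{narrow}. It succeeds whenever $g\ge g(d^0,d(\mu))$ and $\bar\Gamma\ge\Gamma(d^0,d(\mu))$.
\end{theorem}
\begin{proof}
There are $O(\ln(2+\bar\Gamma))$ stages. Of these, $O(\ln(2+\bar\Gamma/g^2))$ have $h>g$, and each uses $O(g)$ solves. The others use $O(h)$ solves each, hence $O(g)$ in total. Under the two hypotheses, Lemma \ref{lem:stage} maintains $\Gamma(d,d^*)\le h^2$. In the second branch it applies because $\Gamma(d,d^*)\le h^2$ implies $g(d,d^*)\le\lceil h\rceil$. So the loop ends with $\Gamma(d,d^*)\le\frac1{64}$. The remaining claims follow from Lemma \ref{lem:test}.
\end{proof}

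\section{Algorithms for Linear Optimization}\label{sec:path}

In this section we are given $\mu_0>0$ and a vector $d$ with $\Gamma(d,d(\mu_0))\le\frac12$. A central starting point is usually provided by the self-dual embedding \cite{YTM}. Let $\mu_i:=2^{-i}\mu_0$ for $i=1,\dots,L$. The first algorithm finds the index by doubling.

\begin{algorithm}\label{alg:lp}
for $i=1,\dots,L$\+\\
 call $\textsc{Center}(d,\mu_i,g,n)$ for $g=1,2,4,\dots$ until a call succeeds;\\
 replace $d$ by the output of that call.\-\\
end $\{$for$\}$.
\end{algorithm}

\begin{theorem}\label{thm:lp}
Let $g_i:=g(d(\mu_{i-1}),d(\mu_i))$. Iteration $i$ of Algorithm \ref{alg:lp} yields a pair satisfying \eqref{narrow} for $\mu=\mu_i$. It uses $O(g_i\ln(2+n/g_i^2))$ solves, $O(\ln n\,\ln(2g_i))$ factorizations, and $O(n)$ other operations per solve. Moreover,
\[
g_i\le\min\big\{H_i,\ 1+\sqrt{n/8}\big\},
\]
where $H_i\ge1$ is the largest factor by which corresponding entries of $d(\mu_{i-1})$ and $d(\mu_i)$ differ.
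\end{theorem}
\begin{proof}
The bounds on $g_i$ follow from Lemma \ref{lem:index}(a),(c), since $\gamma(H_i,1)\le H_i-1$. By induction, iteration $i$ starts with $\Gamma(d,d(\mu_{i-1}))\le\frac12$. Lemma \ref{lem:index}(b),(c) gives $\Gamma(d,d(\mu_i))\le1+5n/16\le n$ and $g(d,d(\mu_i))\le4g_i$. By Theorem \ref{thm:center}, a call with $g<8g_i$ succeeds. The sum of $g\ln(2+n/g^2)$ over the powers of two below $8g_i$ is $O(g_i\ln(2+n/g_i^2))$. Finally, $g^2=O(n)$ in every call.
\end{proof}

In particular, an iteration never needs more than $O(\sqrt n)$ solves and $O(\ln^2n)$ factorizations. An entropy interpolates between the two bounds on $g_i$. Let $u_j$ be the cross product \eqref{cross} for $\mu_{i-1}$ and $\mu_i$, divided by $\mu_{i-1}+\mu_i$, so that $\sum_ju_j=n$. For $p>1$, define
\[
\delta_p:=\frac1{p-1}\ln\Big(\frac1n\sum_ju_j^p\Big).
\]
As $p\to1$, this R\'enyi divergence tends to $\frac1n\sum_ju_j\ln u_j$. That is the proximity measure of \cite{TT,KLT}, applied here to a step instead of a point.

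\begin{corollary}
For every $p>1$, iteration $i$ of Algorithm \ref{alg:lp} uses
\[
O\Big(\big(n\exp((p-1)\delta_p)\big)^{1/(p+1)}\ln n\Big)
\]
solves. For example, it uses $O(n^{1/3}\ln n)$ solves if $\delta_2=O(1)$.
\end{corollary}
\begin{proof}
By \eqref{cross}, $\gamma(d_j(\mu_{i-1}),d_j(\mu_i))\le3u_j$. Apply Lemma \ref{lem:index}(a).
\end{proof}

We now compare with path following. For $C\ge1$, consider the multiplicative neighborhood (cf.\ \cite{AGV})
\[
\mathcal M(C):=\Big\{(x,s)\in\mathcal F_+:\ \frac1C\le\frac{x_j}{x_j(\mu)},\ \frac{s_j}{s_j(\mu)}\le C\ \text{ for all $j$, where }\mu=\frac{x^\top s}n\Big\}.
\]
The value $x^\top s/n$ is affine along every segment in $\mathcal F_+$. We call its values at the vertices of a polygonal path the \emph{vertex values}.

\begin{lemma}\label{lem:segment}
Let $\mu/2\le\mu'<\mu$. Suppose that $x^\top s/n$ takes both values $\mu$ and $\mu'$ on a polygonal path in $\mathcal M(C)$, and that no vertex value lies in $(\mu',\mu)$. Then $\gamma(d_j(\mu),d_j(\mu'))+2\le5C^4$ for all $j$.
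\end{lemma}
\begin{proof}
A segment on which $x^\top s/n$ takes a value in $(\mu',\mu)$ must contain points $(x,s)$ and $(x',s')$ with the values $\mu$ and $\mu'$. Their midpoint lies in $\mathcal M(C)$, so
\[
x_js'_j+x'_js_j\le(x_j+x'_j)(s_j+s'_j)\le2C^2(\mu+\mu').
\]
Hence \eqref{cross} is at most $2C^4(\mu+\mu')\le5C^4\sqrt{\mu\mu'}$.
\end{proof}

The second algorithm fixes $g$ and adapts the step. It calls the following procedure for $(\mu_{i-1},\mu_i)$, $i=1,\dots,L$.

\begin{algorithm}\label{alg:bisect}
\textsc{Advance}$(\mu,\mu')$:\+\\
 if $\textsc{Center}(d,\mu',g,n)$ succeeds, replace $d$ by its output;\\
 otherwise, call $\textsc{Advance}(\mu,\sqrt{\mu\mu'})$ and then $\textsc{Advance}(\sqrt{\mu\mu'},\mu')$.\-
\end{algorithm}

\begin{theorem}\label{thm:comp}
Suppose that some polygonal path in $\mathcal M(C)$ with $T$ segments leads from a point with $x^\top s\ge n\mu_0$ to a point with $x^\top s\le n\mu_L$. With $g:=4\lceil5C^4\rceil$, Algorithm \ref{alg:bisect} reaches a pair satisfying \eqref{narrow} for $\mu=\mu_L$ after $O(C^4(L+T\ln n)\ln n)$ solves.
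\end{theorem}
\begin{proof}
Every call of $\textsc{Advance}(\mu,\mu')$ starts with $\Gamma(d,d(\mu))\le\frac12$. As in the proof of Theorem \ref{thm:lp}, its call of \textsc{Center} succeeds if $g(d(\mu),d(\mu'))\le\lceil5C^4\rceil$. By Lemma \ref{lem:index}(c), this holds at recursion depth $\lceil\log_4n\rceil$. By Lemma \ref{lem:segment}, it also holds if $(\mu',\mu)$ contains no vertex value. The open intervals at one depth are disjoint. So at most $(T+1)\lceil\log_4n\rceil$ calls fail, and each failure creates two calls. Every call uses $O(C^4\ln n)$ solves.
\end{proof}

The path in Theorem \ref{thm:comp} may be chosen with full knowledge of the problem, and the algorithm needs only $C$. In the other direction, the difference can be exponential.

\begin{proposition}\label{prop:sep}
For every $C\ge1$ there are a constant $\kappa_C>0$ and LP problems with arbitrarily large $n$ such that $g(d(1),d(\frac12))\le2$, while every polygonal path in $\mathcal M(C)$ from $x^\top s=n$ to $x^\top s=n/2$ has at least $\kappa_C\sqrt n$ segments. On these problems, Algorithm \ref{alg:lp} goes from $\mu=1$ to $\mu=\frac12$ with $O(\ln n)$ solves.
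\end{proposition}
\begin{proof} See Appendix \ref{app}. \end{proof}

\section{A Lower Bound for Deterministic Methods}\label{sec:lower}

The lower bounds of \cite{TY,DNT} concern particular directions or neighborhoods. Here we allow any deterministic method that accesses $A$ only through \eqref{sys}. A \emph{query} is an arbitrary pair $(w,r)$ with $w>0$, and its answer is $(x,s)$. A new scaling may be used in every query, and all other computation is free. Algorithm \ref{alg:center} is such a method, since a product with $R$ is the difference of two answers.

\begin{theorem}\label{thm:lower}
For every integer $k\ge1$ there is $n_0(k)$ with the following property. Let $n\ge n_0(k)$ and $\mu=1$, and let a deterministic method output a vector $d>0$ after at most $k$ queries. Then there is an LP problem with $\mathcal F_+\ne\emptyset$ such that
\[
\Gamma(e,d(1))\le36k^2,\qquad \frac1{16k}\,e\le d(1)\le16k\,e,
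\]
and the output satisfies $\Gamma(d,d(1))>\frac12$.
\end{theorem}
\begin{proof} See Appendix \ref{app}. \end{proof}

On these problems, the guess $d^0=e$ has index at most $6k$, and Algorithm \ref{alg:center} succeeds with $O(k)$ solves. So the linear dependence on $g$ in Theorem \ref{thm:center} is optimal in this model. It remains optimal when $g$ is replaced by the largest factor.

\section{Semidefinite Optimization}\label{sec:sdp}

Consider a primal-dual pair of semidefinite programs of order $n\ge2$, both strictly feasible. Its central point is $X=\sqrt\mu D_*$, $S=\sqrt\mu D_*^{-1}$. Define
\[
\Gamma(D,D_*):=\tr(DD_*^{-1}+D^{-1}D_*)-2n.
\]
This is convex in $D\succ0$, and invariant under a common congruence. A factorization now fixes a nonsingular matrix $G$. A solve finds $X$ and $S$ that satisfy the linear constraints and have a prescribed sum $\hat X+\hat S$, where $\hat X:=G^{-1}XG^{-\top}/\sqrt\mu$ and $\hat S:=G^\top SG/\sqrt\mu$. As before, the map $Z:\hat X+\hat S\mapsto\hat X-\hat S$ is an isometry in the Frobenius norm.

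\begin{theorem}\label{thm:sdp}
Suppose that we are given $D_0\succ0$ and an integer $H\ge1$ with $H^{-1}D_0\preceq D_*\preceq HD_0$. Then a strictly feasible pair with $\|X^{1/2}SX^{1/2}/\mu-I\|_F\le\frac19$ can be computed with $O(\ln(nH))$ factorizations and $O(H\ln(nH))$ solves and eigenvalue decompositions.
\end{theorem}
\begin{proof}
We show how to divide the error of any estimate $D$ by four. Simultaneous diagonalization gives a matrix $G$ for which $G^{-1}DG^{-\top}$ and $G^{-1}D_0G^{-\top}$ are inverses of each other. In these coordinates, $H^{-1}D^{-1}\preceq D_*\preceq HD^{-1}$.

Let $E:=D^{-1/2}(D-D_*)D_*^{-1/2}$ and $M:=D_*^{1/2}D^{1/2}$. Then $\|E\|_F^2=\Gamma(D,D_*)$ and $\|M\|_2^2\le H$, so
\[
\|D-D_*\|_F^2=\tr\big((EM)^2\big)\le\|EM\|_F^2\le H\,\Gamma(D,D_*).
\]
The same bound holds for $D^{-1}-D_*^{-1}$. Also $\langle D-D_*,D^{-1}-D_*^{-1}\rangle=-\Gamma(D,D_*)$. Therefore $Y_0:=D+D^{-1}$ and $Y_*:=D_*+D_*^{-1}$ satisfy $\|Y_0-Y_*\|_F^2\le2H\,\Gamma(D,D_*)$.

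For $i=1,\dots,2H$, define $\Xi_i\succ0$ by $\Xi_i-\Xi_i^{-1}=Z(Y_{i-1})$, and let $Y_i:=\Xi_i+\Xi_i^{-1}$. Since $Z(Y_*)=D_*-D_*^{-1}$,
\[
\|Y_{i-1}-Y_*\|_F^2=\|Z(Y_{i-1})-Z(Y_*)\|_F^2=\|Y_i-Y_*\|_F^2+4\Gamma(\Xi_i,D_*).
\]
Summing and using convexity, we see that the mean $D^+$ of the $\Xi_i$ satisfies $\Gamma(D^+,D_*)\le\Gamma(D,D_*)/4$.

Start with $D=D_0$, for which $\Gamma\le nH$. After $\lceil\log_4(64nH)\rceil$ repetitions, $\Gamma\le\frac1{64}$. Now take $G:=D^{1/2}$ and solve for $\hat X=I+\chi$, $\hat S=I-\chi$. The proof of Lemma \ref{lem:test}, with the trace inner product, gives $\|\chi\|_F\le\frac13$. The matrix $X^{1/2}SX^{1/2}/\mu$ is similar to $I-\chi^2$, and the claim follows.
\end{proof}

\section{Conclusion}\label{sec:con}

Evaluating the Hessians of primal-dual entropy across two estimates gives a scaling in which their errors multiply. With this scaling, the number of solves needed to reach a central point is governed by the index $g$, up to a logarithm, and deterministic methods with access only to solves cannot have a better worst-case dependence on $g$.

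Several questions remain. We do not know whether the logarithm in Theorem \ref{thm:center} is necessary. For semidefinite problems we proved only the bound in terms of the largest factor. Theorem \ref{thm:comp} does not cover paths in the wide neighborhood, which may be far from the central path. Finally, we have not run experiments, and our constants are large. Measuring $g_i$ on the test problems of \cite{KLT} would show whether this parameter is small where interior-point methods are observed to be fast.

\begin{thebibliography}{99}
\bibitem{AZ} W. Ai and S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, \emph{SIAM J. Optim.} 16 (2005), 400--417.
\bibitem{ADLNV} X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. V\'egh, Interior point methods are not worse than Simplex, arXiv:2206.08810.
\bibitem{AGV} X. Allamigeon, S. Gaubert and N. Vandame, No self-concordant barrier interior point method is strongly polynomial, arXiv:2201.02186.
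\bibitem{DMNV} D. Dadush, H. Ma, B. Natura and L. A. V\'egh, Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following, preprint.
\bibitem{DNT} A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds, \emph{Math. Program.} 113 (2008), 1--14.
\bibitem{Gon} J. Gondzio, Multiple centrality corrections in a primal-dual method for linear programming, \emph{Comput. Optim. Appl.} 6 (1996), 137--156.
\bibitem{GS} J. Gondzio and F. N. C. Sobral, Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming, arXiv:2208.08771.
\bibitem{JKZ} S. Jiang, R. Kyng and G. Z\"ocklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403.
\bibitem{KLT} M. Karimi, S. Luo and L. Tun\c{c}el, Primal-dual entropy based interior-point algorithms for linear optimization, arXiv:1410.8226.
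\bibitem{KOS} I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347.
\bibitem{KLS} T. Kathuria, Y. P. Liu and A. Sidford, Unit capacity maxflow in almost $O(m^{4/3})$ time, \emph{Proc. FOCS}, 2020.
\bibitem{LS} Y. T. Lee and A. Sidford, Path finding methods for linear programming, \emph{Proc. FOCS}, 2014.
\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{Per} F. Permenter, A geodesic interior-point method for linear optimization over symmetric cones, \emph{SIAM J. Optim.} 33 (2023).
\bibitem{SSZ} G. Sonnevend, J. Stoer and G. Zhao, On the complexity of following the central path of linear programs by linear extrapolation II, \emph{Math. Program.} 52 (1991), 527--553.
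\bibitem{TY} M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, \emph{Ann. Oper. Res.} 62 (1996), 233--252.
\bibitem{TT} L. Tun\c{c}el and M. J. Todd, On the interplay among entropy, variable metrics and potential functions in interior-point algorithms, \emph{Comput. Optim. Appl.} 8 (1997), 5--19.
\bibitem{YTM} Y. Ye, M. J. Todd and S. Mizuno, An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm, \emph{Math. Oper. Res.} 19 (1994), 53--67.
\end{thebibliography}

\appendix

\section{Proofs of the lower bounds}\label{app}

\noindent\textbf{Proof of Proposition \ref{prop:sep}.}
For affine functions $t_i$ of a scalar $\theta$, consider the following problem, which has the form (D):
\[
\min\Big\{c_0\theta+\sum_iz_i:\ z_i\ge\pm t_i(\theta)\text{ for all }i\Big\}.
\]
Let $f(u):=u/(1+\sqrt{1+u^2})$. This function is odd and increasing, with $|f|<1$ and $f'\le\frac12$. The central path equations are
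\[
z_i=\mu+\sqrt{\mu^2+t_i(\theta)^2},\qquad
F(\theta,\mu):=c_0+\sum_it_i'\,f(t_i(\theta)/\mu)=0 .
\]
Put $\alpha_1:=f(4)-f(2)$, $\alpha_2:=f(2)-f(1)$, $B:=6C^4$ and $\kappa:=10^{-3}/(B+2)$. For a large integer $k$, let $K:=\lfloor\kappa k\rfloor$. As the functions $t_i$, take $k^2$ copies of $\alpha_1\theta+1$, $k^2$ copies of $\alpha_2\theta-2$, and the $2K$ functions $k\theta-iB$ with $1\le|i|\le K$. Let $c_0:=k^2(\alpha_2f(2)-\alpha_1f(1))$. Then $n=4k^2+4K$, and
\[
F(0,\mu)=k^2\Big[\alpha_1\big(f(1/\mu)-f(1)\big)-\alpha_2\big(f(2/\mu)-f(2)\big)\Big].
\]
This vanishes at $\mu=1$ and at $\mu=\frac12$. So the central path exists, and $\theta(1)=\theta(\frac12)=0$. Between these two points, each slack $\mu+\sqrt{\mu^2+t_i^2}\pm t_i$ decreases by a factor in $[1,4]$. Since $d_j=\sqrt\mu/s_j$, each $d_j$ changes by a factor of at most $2\sqrt2$. Hence the index is at most $2$.

At $\mu=\frac23$, the bracket equals $-0.00125\ldots$. Therefore
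\[
F(KB/k,\tfrac23)<k^2\big(-10^{-3}+B\kappa+2\kappa\big)=0.
\]
As $F$ increases in $\theta$, we get $k\theta(\frac23)>KB$. By continuity, there are $1>\bar\mu_1>\dots>\bar\mu_K>\frac23$ with $k\theta(\bar\mu_i)=iB$. For $1\le i<K$, consider the slack $z_i+k\theta-iB$. It equals $2\bar\mu_i$ at $\bar\mu_i$, and it is at least $2B$ at $\bar\mu_{i+1}$. The corresponding entry of $d$ goes from at least $\frac12$ to at most $\frac1{2B}$. Since $B>5C^4$, Lemma \ref{lem:segment} places a vertex value in each interval $(\bar\mu_{i+1},\bar\mu_i)$. So the path has at least $K$ segments. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
We use a resisting oracle in the manner of \cite{NY}. Let $\alpha:=k+6$ and $c:=e-\alpha e_1$. A subspace $U$ defines the LP problem with $x\in e+U$ and $s\in c+U^\perp$. Let $\varepsilon\in(0,\frac12]$ be a number, chosen below, that depends only on $k$. Assume $n>3(k+1)/\varepsilon^2+2k+3$. We may assume that the method makes exactly $k$ queries, and we append an arbitrary query whose answer it does not see. We write $\Pi_V$ for the orthogonal projection onto $V$.

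\emph{The answers.} Start with $U_0=V_0=\{0\}$ and $f_0:=e_1$. At query $i$, which is $(w,r)$, let
\[
v:=r/w-c-e/w^2,\qquad
Y:=V_{i-1}+\R v+W^{-2}(U_{i-1}+V_{i-1}+\R f_{i-1}).
\]
Each of $U_{i-1}$ and $V_{i-1}$ will be spanned by $i-1$ vectors, so $\sum_j\|\Pi_Ye_j\|_2^2=\dim Y\le3i$. Hence there are two unused indices $a_i,b_i\ne1$ with $\|\Pi_Ye_{a_i}\|_2,\|\Pi_Ye_{b_i}\|_2\le\varepsilon$. Name them so that $w_{a_i}\le w_{b_i}$, and define
\begin{gather*}
\lambda_i:=\frac{w_{a_i}^2}{w_{a_i}^2+w_{b_i}^2}\le\frac12,\qquad
f_i:=\lambda_ie_{a_i}+(1-\lambda_i)e_{b_i},\\
\hat u_i:=f_{i-1}+(1-\lambda_i)(e_{a_i}-e_{b_i})=f_{i-1}+e_{a_i}-f_i,\\
u_i:=\hat u_i-\Pi_{V_{i-1}}\hat u_i,\qquad U_i:=U_{i-1}+\R u_i .
\end{gather*}
Answer the query for the subspace $U_i$. Write the answer as $(e+p_i,c+q_i)$, and let $V_i:=V_{i-1}+\R q_i$. By induction $U_i\perp V_i$, so all earlier answers are also correct for $U_i$. In particular, the method has the same output for $U_k$ and for $U_{k+1}$.

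We claim that $\|u_i-\hat u_i\|_2\le4\varepsilon$ for all $i$. Let $\eta$ be the unit vector along $W^{-2}(e_{a_i}-e_{b_i})$. The choice of $\lambda_i$ gives $\eta\perp f_i$. By \eqref{sys}, $q_i=v-W^{-2}p_i$, so $V_i\subseteq Y+\R\eta$. Moreover, $\|\Pi_Yf_i\|_2\le\varepsilon$ and $\|\Pi_Y\eta\|_2\le\sqrt2\varepsilon$. Thus
\[
\|\Pi_{V_i}f_i\|_2^2\le\|\Pi_Yf_i\|_2^2+\frac{\langle\Pi_Yf_i,\Pi_Y\eta\rangle^2}{1-\|\Pi_Y\eta\|_2^2}\le\frac{\varepsilon^2}{1-2\varepsilon^2}\le4\varepsilon^2.
\]
The next space $Y$ contains $V_i$, so $\|\Pi_{V_i}\hat u_{i+1}\|_2\le4\varepsilon$. Also $u_1=\hat u_1$. This proves the claim.

\emph{The unperturbed problems.} Let $K\in\{k,k+1\}$ and $\lambda\in[0,\frac12]^K$, and consider the subspace spanned by $\hat u_1,\dots,\hat u_K$. The vector
\[
\hat s:=e+\alpha\sum_{i=1}^K\frac{e_{b_i}}{1-\lambda_i}
\]
is dual feasible, because $f_i^\top(\hat s-c)=\alpha$ for $0\le i\le K$ and $(\hat s-c)_{a_i}=0$. So the central point $(x,s)$ for $\mu=1$ exists, and $d(1)=x=1/s$. By orthogonality and $\hat s\ge e$,
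\[
\Gamma(e,x)=e^\top(x+s)-2n\le\hat s^\top x+e^\top s-2n=e^\top\hat s-n\le2\alpha K\le28k^2.
\]
Let $q:=s-c$ and $\sigma_i:=f_i^\top q$. Then $\sigma_0=\alpha-1+s_1$, and $q\perp\hat u_i$ gives
\begin{equation}\label{ladder}
\sigma_i=\sigma_{i-1}+s_{a_i}-1,\qquad \sigma_{i-1}=(1-\lambda_i)(s_{b_i}-s_{a_i}).
\end{equation}
Hence $\sigma_i>\alpha-1-i>0$, and so $x_{a_i}>x_{b_i}$. Write $x=e+\sum_it_i\hat u_i$, with $t_{K+1}:=0$. Then
\[
x_1=1+t_1,\quad x_{a_i}=1+(1-\lambda_i)t_i+\lambda_it_{i+1},\quad
x_{b_i}=1+(1-\lambda_i)(t_{i+1}-t_i).
\]
The inequality $x_{a_i}>x_{b_i}$ reads $2(1-\lambda_i)t_i>(1-2\lambda_i)t_{i+1}$, and $x_{b_i}>0$ gives $t_i<t_{i+1}+2$. By backward induction, $0<t_i<2K$. So every entry of $x$ is less than $1+2K$, and $s_1<1$ and $s_{a_i}<1$. Now \eqref{ladder} gives $\sigma_i<\alpha$ and $s_{b_i}<1+2\alpha$. All other entries equal $1$. We conclude that every entry of $x$ and $s$ is less than $1+2\alpha\le15k$.

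If $K=k+1$, then $f_K^\top s=1+\sigma_K>5$. So $x_j<\frac15$ for $j=a_{k+1}$ or $j=b_{k+1}$. If $K=k$, both of these entries equal $1$.

\emph{The perturbation.} For a subspace spanned by the columns of a matrix $Q$, the central point is $e+Qt$, where $t$ minimizes the convex function
\[
-\alpha(Qt)_1+\sum_j\big((Qt)_j-\ln(1+(Qt)_j)\big).
\]
Renumber the indices so that $a_i=2i$ and $b_i=2i+1$, and regard the columns of $Q$ as elements of $\ell^2(\mathbb N)$, so that $n$ plays no role. The function is jointly continuous in $(Q,t)$ on the open set where all $1+(Qt)_j>0$. At $Q=[\hat u_1,\dots,\hat u_K]$ it is strictly convex in $t$ and has a minimizer. So the minimizer exists for nearby $Q$, and it is continuous at this matrix. These matrices form a compact set as $\lambda$ ranges over $[0,\frac12]^K$.

We can therefore choose $\varepsilon=\varepsilon(k)$ so that the problems for $U_k$ and $U_{k+1}$ have $\mathcal F_+\ne\emptyset$, satisfy the two bounds of the theorem, and have vectors $d(1)$ that differ by a factor of more than $4$ in some entry. If $\Gamma(d,d(1))\le\frac12$, then every entry of $d$ is within a factor of $2$ of that of $d(1)$. So the common output fails on at least one of the two problems. \qed

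\end{document}
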